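\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Price of Centrality: Exact Convergence Rates of Conflict-Free Direction Selection for Multi-Objective Optimization and PINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-free methods for physics-informed neural networks (PINNs) combine the gradients of $m$ losses into a direction that increases none of them to first order. Their guarantees usually end at Pareto stationarity, although solving the equation requires every loss to vanish. For convex Lipschitz losses with a common minimizer, we determine the worst-case rate of \emph{every} conflict-free rule whose weights depend on the Gram matrix of the gradients. The error after $T$ steps equals an explicit geometric quantity up to a factor $\sqrt2$, and $\sqrt T$ times the error converges to the reciprocal of the rule's depth in the primal gradient cone. We then solve the resulting design problem exactly. Among rules that retain a fraction $\kappa$ of the Chebyshev radius of the dual cone, the best constant is $\max\{m,(m-2)/\sqrt{1-\kappa^2}\}$, and an explicit $m$-dimensional quadratic program attains it. With three losses, one can keep $94\%$ of the radius and have the optimal constant. In contrast, the Chebyshev center itself, ConFIG, IMTL-G and MGDA make no worst-case progress for any step sizes, and they stall even on linear least squares. The new rule brings all residuals of wide two-layer PINNs for linear equations below any tolerance, with any batch size.
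\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) solves a partial differential equation (PDE) by driving several residuals to zero: one for the equation and others for its boundary and initial conditions~\cite{raissi}. The corresponding gradients differ in scale and often conflict. Direction-selection methods therefore replace their sum by a vector in the dual cone, the set of directions along which no loss increases to first order~\cite{dcgd,config,harmonic}.

Many such vectors have been proposed. Yoon, Bae, Ho-Nguyen and Lee~\cite{yoon} ask which of their properties are essential, and which geometric principle should determine the choice. They propose the Chebyshev center of the dual cone, which maximizes the smallest normalized rate of descent. They prove that their algorithm either stops near Pareto stationarity or finds a small total gradient. The first alternative, however, can occur as soon as two gradients nearly oppose each other, however large a third loss is. It remains to decide which rules actually minimize all the losses, how fast they do so, and whether centrality helps.

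We answer these questions for convex Lipschitz losses with a common minimizer. The governing quantity turns out to be the \emph{primal depth} $c$ of the rule. For independent gradients, this is the smallest weight that the unit update ever gives to a gradient. Theorem~\ref{thm:rate} determines the worst-case error $E_T$ of every conflict-free rule within a factor $\sqrt2$ at every horizon $T$, and shows that $\sqrt T E_T\to1/c$. Constant steps attain the upper bounds. The lower bound allows momentum, line search and averaging.

Primal depth competes with centrality, and Theorem~\ref{thm:frontier} gives the exact region of attainable pairs. Together, the two theorems show that among rules for $m$ losses that always retain a fraction $\kappa$ of the Chebyshev radius,
\begin{equation}\label{eq:main}
\min\ \lim_{T\to\infty}\sqrt T\,E_T=\max\Bigl\{m,\ \frac{m-2}{\sqrt{1-\kappa^2}}\Bigr\}.
\end{equation}
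Thus the Chebyshev center is optimal for two losses, while for three or more the price of exact centrality is infinite. A modification, which we call the anchored Chebyshev rule, attains~\eqref{eq:main} whenever it is finite.

We use these results to classify existing methods. We also give a least-squares problem on which the Chebyshev direction stalls in every $\ell_p$ geometry with $1<p<\infty$, even when combined with Adam. Finally, we prove that positive depth yields a guarantee on every residual of a PINN trained with resampled collocation points.

\section{Preliminaries}

\paragraph{Physics-informed neural networks}
A PINN has losses $\Ls_i(\theta)=\mathbb E_{s\sim\mu_i}F_i(\theta;s)^2$, $i=1,\dots,m$, where $F_i(\theta;s)$ is the residual of the $i$th constraint at the point $s$. Time-dependent problems typically have $m=3$. All residuals vanish at the PDE solution. If the equation and the model are linear and the model represents that solution, then the functions $\sqrt{\Ls_i}$ are convex and Lipschitz and have a common minimizer. This motivates the class studied in Section~\ref{sec:method}. Section~\ref{sec:pinn} allows nonlinearity and approximation error.

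\paragraph{Convergence theory for direction selection}
Rates for multiple-gradient descent (MGDA)~\cite{fs,sener} were obtained in~\cite{fvv}. Hu, Ho and Yu~\cite{unified} extend them to all conflict-free convex combinations of gradients. Their conditions are sufficient ones, and their conclusions concern Pareto stationarity or one weighted sum whose weights may vanish. Convergence to Pareto optimality on convex problems is known for Nash-MTL under a linear-independence assumption~\cite{nash}, and for UPGrad when its weights stay bounded~\cite{upgrad}. It is also known that MGDA can stop at stationary points that are not Pareto optimal~\cite{upgrad,huyu}.

Objectives with a common minimizer were studied by Efroni et al.~\cite{efroni}. The closest work to ours is that of Kretzu, Ullrich and Efroni~\cite{kretzu}, whose problem class and maximum-gap criterion we adopt. They obtain the rate $O(1/\sqrt T)$ with methods that know the optimal values. They also prove a lower bound $\Omega(\sqrt{m/T})$ for equal weights with Polyak steps and $T\le m$. To our knowledge, neither a characterization covering all conflict-free rules nor the trade-off~\eqref{eq:main} was known. Our proofs use classical tools: the distance argument for subgradient methods, Nemirovski's maximum-of-coordinates function, and Nesterov's chain quadratic~\cite{nesterov}.

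\paragraph{The Chebyshev center of the dual cone}
Throughout, $m\ge2$ and $\|\cdot\|$ is the Euclidean norm. A \emph{configuration} is a tuple $G=(g_1,\dots,g_m)$ of vectors in some $\R^n$ with $\|g_i\|\le1$ and $0\notin\operatorname{conv}\{g_1,\dots,g_m\}$. We write
\[
\hat g_i=g_i/\|g_i\|,\qquad \K=\operatorname{cone}(g_1,\dots,g_m),\qquad \K^*=\{\xi:g_i^\top\xi\ge0\text{ for all }i\}.
\]
The Chebyshev radius is
\begin{equation}\label{eq:radius}
r^\star=\max_{\|v\|\le1}\min_i\hat g_i^\top v=\min_{\alpha\in\Delta^m}\Bigl\|\sum_i\alpha_i\hat g_i\Bigr\|>0,
\end{equation}
where $\Delta^m$ is the simplex. The maximizer $v^\star$ is the Chebyshev center, and it is the normalization of the minimum-norm point on the right~\cite[Propositions 3.2 and 3.3]{yoon}.

\section{Methodology}\label{sec:method}

\subsection{Centrality and primal depth}

\begin{definition}[Direction rule]
A \emph{rule} $\A$ assigns to each configuration a unit vector $\A(G)=\sum_i\lambda_ig_i$, where the real weights $\lambda_i$ depend only on the Gram matrix of $G$. It is \emph{scale-invariant} if $\A(G)$ depends only on the $\hat g_i$. For $\kappa\in[0,1]$, it is \emph{$\kappa$-central} if
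\[
\hat g_i^\top\A(G)\ge\kappa\,r^\star(G)\qquad\text{for all $G$ and $i$}.
\]
\end{definition}

No continuity or symmetry between the losses is assumed. The $0$-central rules are the \emph{conflict-free} ones, and the only $1$-central rule is the Chebyshev center.

\begin{remark}\label{rem:kappa}
Centrality is the property behind the nonconvex guarantee of~\cite{yoon}. A scale-invariant rule is $\kappa$-central if and only if $(\sum_ig_i)^\top\A(G)\ge\kappa r^\star\|\sum_ig_i\|$ for all $G$. One implication is the triangle inequality. For the other, shrink all gradients but one towards zero. With this inequality, the proof of~\cite[Theorem 3.8]{yoon} applies for $\kappa>0$, with the step size used there, and gives the same bound with $\kappa\epsilon$ in place of $\epsilon$.
\end{remark}

\begin{definition}[Primal depth]
With the convention $\sup\emptyset=0$, the \emph{primal depth} of a rule is
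\[
c(\A)=\sup\{c>0:\ \A(G)-c\,g_i\in\K\text{ for all $G$ and $i$}\}.
\]
\end{definition}

To see why depth matters, suppose that convex losses share a minimizer $\theta^\star$. The error $\xi=\theta-\theta^\star$ then lies in $\K^*$, and $g_i^\top\xi$ bounds the suboptimality of the $i$th loss. Depth $c>0$ gives $\A(G)^\top\xi\ge c\max_ig_i^\top\xi$. Hence the update approaches $\theta^\star$ whenever any one loss is large.

\subsection{The anchored Chebyshev rule and its dual formulation}

The Chebyshev center gives weight zero to inactive constraints. We therefore put a floor under the weights. Given $\kappa\in[0,1]$ and $c>0$, the \emph{anchored Chebyshev rule} $\A_{\kappa,c}$ computes $r^\star$ from~\eqref{eq:radius}, solves
\begin{equation}\label{eq:anchor}\tag{A}
\min_{\lambda}\quad\frac12\Bigl\|\sum_i\lambda_i\hat g_i\Bigr\|^2-\kappa r^\star\sum_i\lambda_i
\qquad\text{s.t.}\quad\lambda_i\ge c,\ \ i=1,\dots,m,
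\end{equation}
and returns $w/\|w\|$, where $w=\sum_i\lambda_i\hat g_i$. Both programs have only $m$ variables.

Geometrically, $w$ is the projection of $c\sum_i\hat g_i$ onto $\{u:\hat g_i^\top u\ge\kappa r^\star\text{ for all }i\}$. Projecting an anchor onto a polyhedron of descent directions is an established construction~\cite{gem,gong,pcd}. The next theorem shows that this choice of anchor and margin achieves every pair $(\kappa,c)$ that any rule can achieve.

\begin{theorem}[Exact trade-off]\label{thm:frontier}
Let $\kappa\in[0,1]$ and $c>0$. A $\kappa$-central rule of primal depth at least $c$ exists if and only if
\begin{equation}\label{eq:region}
mc\le1\qquad\text{and}\qquad\kappa^2+(m-2)^2c^2\le1.
\end{equation}
In that case the scale-invariant rule $\A_{\kappa,c}$ has both properties.
\end{theorem}

\subsection{Convergence analysis}

An \emph{instance} consists of convex $1$-Lipschitz losses $\Ls_1,\dots,\Ls_m$ on some $\R^n$, a common minimizer $\theta^\star$, and a starting point with $\|\theta_0-\theta^\star\|\le1$. It also fixes a subgradient $g_i(\theta)$ at each point, equal to zero at minimizers of $\Ls_i$. The error at $\theta$ is
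\[
\gap(\theta)=\max_i\bigl(\Ls_i(\theta)-\Ls_i(\theta^\star)\bigr).
\]
A run stops if the gap is zero. Otherwise, we replace each zero subgradient at $\theta_t$ by a copy of the first nonzero one. The result $G_t$ is a configuration, since all its vectors have positive inner product with $\theta_t-\theta^\star$. Put $v_t=\A(G_t)$.

A \emph{method built on $\A$} is any procedure that chooses $\theta_{t+1}\in\theta_0+\operatorname{span}\{v_0,\dots,v_t\}$. To judge the direction separately from the step size, we give each rule its best method:
\[
E_T(\A)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \min_{0\le t\le T}\gap(\theta_t).
\]
Staying at $\theta_0$ gives $E_T\le1$. We compare $E_T$ with a quantity that involves just one configuration at a time:
\[
\Phi_T(\A)=\sup_{G}\ \sup_{0\ne\xi\in\K^*}\ \frac{\max_ig_i^\top\xi}{\sqrt{\|\xi\|^2+T\,(\A(G)^\top\xi)_+^2}} .
\]

\begin{theorem}[The rate of every conflict-free rule]\label{thm:rate}
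Let $\A$ be conflict-free and let $c=c(\A)$. For every $T\ge1$,
\[
\Phi_T(\A)\le E_T(\A)\le\min\Bigl\{\sqrt2\,\Phi_T(\A),\ \frac1{\sqrt{1+c^2T}}\Bigr\}.
\]
Moreover, $\lim_{T\to\infty}\sqrt T\,E_T(\A)=1/c$, where $1/0=\infty$. The two upper bounds hold for all rules, conflict-free or not. They are achieved by $\theta_{t+1}=\theta_t-hv_t$ with $h=1/\sqrt T$ and $h=c/\sqrt{1+c^2T}$, respectively.
\end{theorem}

Thus a conflict-free rule converges uniformly on this class if and only if $\Phi_T\to0$. It has the rate $O(1/\sqrt T)$ if and only if its depth is positive. Combining the two theorems gives~\eqref{eq:main}.

\begin{corollary}[The price of centrality]\label{cor:price}
With the convention $0/0=0$,
\[
\min_{\A\ \kappa\text{-central}}\ \lim_{T\to\infty}\sqrt T\,E_T(\A)=\max\Bigl\{m,\frac{m-2}{\sqrt{1-\kappa^2}}\Bigr\}.
\]
When this value $C$ is finite, $\A_{\kappa,1/C}$ attains it.
\end{corollary}

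Centrality is therefore free up to $\kappa=2\sqrt{m-1}/m$. This threshold equals $1$ for $m=2$ and $2\sqrt2/3\approx0.943$ for $m=3$.

For smooth losses, a single step length serves all of them, whatever their scales.

\begin{proposition}\label{prop:smooth}
Let $\A$ be scale-invariant with depth at least $c>0$. Let each $\Ls_i$ be convex and $\beta_i$-smooth, with a common minimizer satisfying $\|\theta_0-\theta^\star\|\le R$. With the constant step $h=cR/\sqrt{1+c^2T}$, some $t\le T$ satisfies
\[
\Ls_i(\theta_t)-\Ls_i(\theta^\star)\le\frac{\beta_iR^2}{2(1+c^2T)}\qquad\text{for all $i$ simultaneously}.
\]
\end{proposition}

In a PINN the optimal values are known, so one may hope to escape the trade-off by using them. Call a rule \emph{informed} if its weights may also depend on the $m$ gaps $\Ls_i(\theta)-\Ls_i(\theta^\star)$. This removes the factor $m$, as in~\cite{kretzu}, but the price of centrality remains.

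\begin{proposition}\label{prop:informed}
Let $m\ge3$ and $T\ge1$. Over all informed $\kappa$-central rules and all updates $\theta_{t+1}=\theta_t-h_tv_t$ with $h_t\ge0$, the smallest worst-case value of $\min_{t\le T}\gap(\theta_t)$ is exactly $\bigl(1+(1-\kappa^2)T\bigr)^{-1/2}$.
\end{proposition}

\section{Comparative analysis}\label{sec:compare}

For $m=2$, the Chebyshev center is the angle bisector also used by ConFIG and DCGD (Center)~\cite{yoon}. It has the optimal constant $2$ by Corollary~\ref{cor:price}. Table~\ref{tab} summarizes the case $m\ge3$.

\begin{table}[ht]
\centering
\caption{Worst-case behavior of direction rules for $m\ge3$ losses.}\label{tab}
\begin{tabular}{lcc}
\toprule
Rule & Primal depth & Error $E_T$\\
\midrule
Chebyshev center, MGDA, GAPO & $0$ & $1$ for every $T$\\
ConFIG, IMTL-G & $0$ & $1$ for every $T$\\
HARMONIC & positive & $\Theta_m(1/\sqrt T)$\\
Equal weights, DualProj, UPGrad, Nash-MTL & $1/m$ & $\sim m/\sqrt T$\\
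$\A_{\kappa,1/m}$ with $\kappa\le2\sqrt{m-1}/m$ & $1/m$ & $\sim m/\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with cone-based methods}

Let $\Pi$ be the projection onto $\K^*$. Before normalization, equal weights use $\sum_ig_i$, DualProj~\cite{gem,upgrad} uses $\Pi(\sum_ig_i)$, and UPGrad~\cite{upgrad} uses $\sum_i\Pi(g_i)$. Nash-MTL~\cite{nash} maximizes $\sum_i\log g_i^\top v$ over the unit ball. HARMONIC~\cite{harmonic} sums the normalized images $G\lambda$ of the extreme rays of $\{\lambda\ge0:G^\top G\lambda\ge0\}$, where $G$ is viewed as a matrix with columns $g_i$.

\begin{proposition}\label{prop:positive}
Equal weights, DualProj, UPGrad and Nash-MTL have depth $1/m$ and satisfy $\sqrt T E_T\to m$. HARMONIC has depth at least $\binom{2m}{m-1}^{-1}$.
\end{proposition}

In particular, the asymptotic penalty for equal weights is exactly $m$, compared with the lower bound of order $\sqrt m$ in~\cite{kretzu}.

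Yoon et al.\ observe that their direction lies in $\K\cap\K^*$, as HARMONIC's does. The two nevertheless behave differently, because the Chebyshev center can lie on the relative boundary of $\K$.

\subsection{Comparison with equality-based and minimum-norm methods}

For independent gradients, ConFIG~\cite{config} and IMTL-G~\cite{imtl} choose a direction in their span whose inner products with all the $\hat g_i$ are equal. GAPO~\cite{gapo} takes the minimum-norm point in the convex hull of the vectors $g_i/\|g_i\|^\rho$. It reduces to MGDA for $\rho=0$ and to the Chebyshev center for $\rho=1$.

\begin{proposition}\label{prop:zero}
For $m\ge3$, the Chebyshev center, MGDA, GAPO, ConFIG and IMTL-G have $E_T=1$ for every $T$. This holds however the last two are defined on dependent gradients.
\end{proposition}

The failure does not require nonsmooth losses. Call an optimizer \emph{support-preserving} if it leaves a coordinate unchanged as long as that coordinate has been zero in all the directions it has received. Plain steps, momentum and Adam have this property for all hyperparameters. So do Algorithms 1 and 4 of~\cite{yoon}.

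\begin{theorem}[Stalling on least squares]\label{thm:ls}
For every $T\ge1$, there are three linear least-squares losses on $\R^{2T+3}$ with a unique common zero, and a point $\theta_0$, with the following properties. Gradient descent on $\Ls=\Ls_1+\Ls_2+\Ls_3$ with step size $1/5$ gives $\Ls(\theta_T)\le(10/T)\Ls(\theta_0)$. In contrast,
\[
\Ls(\theta_t)\ge(1-2/T)\,\Ls(\theta_0)\qquad\text{for all }t\le T
\]
in each of these cases:
\begin{enumerate}
\item[(i)] A support-preserving optimizer receives the $\ell_p$ Chebyshev direction of~\cite{yoon} for any $1<p<\infty$, or the GAPO direction for any $\rho\in[0,1]$.
\item[(ii)] The updates are $\theta_{t+1}=\theta_t-h_tv_t$ with arbitrary real $h_t$, where each $v_t$ lies in the span of the gradients and has equal inner products with the three normalized gradients.
\end{enumerate}
\end{theorem}

This is consistent with~\cite[Theorem 3.8]{yoon}, because the Chebyshev radius is small along these runs.

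\section{Guarantees for training PINNs}\label{sec:pinn}

Depth is a statement about each configuration separately. It therefore survives resampling, even though the aggregated direction is a biased estimate of its full-batch counterpart.

Let the residuals $F_i$ be differentiable in $\theta$. Suppose that on a ball $\{\theta:\|\theta-\theta^\star\|\le R\}$ containing $\theta_0$, for all $i$ and $s$,
\begin{equation}\label{eq:near}
\|\nabla F_i(\theta;s)\|\le B_i,\qquad
\bigl|F_i(\theta;s)-\nabla F_i(\theta;s)^\top(\theta-\theta^\star)\bigr|\le\delta_i .
\end{equation}
The tolerance $\delta_i$ accounts for both nonlinearity and the residual at $\theta^\star$. It is zero for consistent linear problems. Fix a scale-invariant rule of depth at least $c>0$, and perform each step as follows.
\begin{enumerate}
\item Choose a nonempty batch for each loss. Let $f_{i,t}$ be the root mean square of $F_i$ on that batch at $\theta_t$.
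\item Put $I_t=\{i:f_{i,t}>\delta_i\}$. If $I_t$ is empty, do not move.
\item For $i\in I_t$, let $g_i$ be the gradient of this root mean square. Apply the rule to $(\hat g_i)_{i\in I_t}$, padded to length $m$ by repetition, to obtain $v_t$.
\item Set $\theta_{t+1}=\theta_t-h_tv_t$, where $h_t=c\max_{i\in I_t}(f_{i,t}-\delta_i)/\|g_i\|$.
\end{enumerate}
The step length is of Polyak type~\cite{polyak}. Skipping equations that meet their tolerance is borrowed from Kaczmarz methods for inverse problems~\cite{loping}. There are no loss weights and no learning rate.

\begin{theorem}\label{thm:pinn}
Under~\eqref{eq:near}, the iterates stay in the ball, and every sequence of batches satisfies
\begin{equation}\label{eq:path}
\sum_{t\ge0}\max_i\frac{(f_{i,t}-\delta_i)_+^2}{B_i^2}\le\frac{R^2}{c^2}.
\end{equation}
If the batches are fresh samples from $\mu_i$ of any fixed sizes, and $\tau$ is independent and uniform on $\{0,\dots,T-1\}$, then
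\[
\bigl(\mathbb E\,\Ls_i(\theta_\tau)\bigr)^{1/2}\le\delta_i+\frac{B_iR}{c\sqrt T}\qquad\text{for every }i.
\]
For a conflict-free rule, no choice of step lengths achieves~\eqref{eq:path} with a constant smaller than $1/c(\A)^2$ in front of $R^2$, even for linear residuals.
\end{theorem}

The last assertion shows that the constant in~\eqref{eq:main} is also exact for streams of linear equations.

We now verify~\eqref{eq:near} for networks, by the usual linearization at large width. Such arguments have been used for gradient descent on a scalar PINN loss, for example in~\cite{niessen}. Let the $\mu_i$ be probability measures on a compact set $D\subset\R^d$, and let $u^\star\in C^2(\R^d)$. Let $F_i(\theta;s)=\mathcal D_i(u_\theta-u^\star)(s)$ for $s\in D$, where each $\mathcal D_i$ is a linear differential operator of order at most two with bounded measurable coefficients. Only the data $\mathcal D_iu^\star$ enter the training. Take
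\[
u_\theta(s)=W^{-1/2}\sum_{k=1}^Wa_k\tanh\bigl(w_k^\top(s,1)\bigr),
\]
with both layers trained, starting from $a_k=0$ and independent standard Gaussian $w_k$.

\begin{corollary}\label{cor:net}
For every $\varepsilon>0$ there is $T_\varepsilon$, independent of $W$ and of the batch sizes, with the following property. With probability tending to one over the initialization as $W\to\infty$, the procedure above with $\A_{\kappa,1/m}$, $\kappa=2\sqrt{m-1}/m$, $c=1/m$ and $\delta_i=\varepsilon$ satisfies
\[
\bigl(\mathbb E\,\Ls_i(\theta_\tau)\bigr)^{1/2}\le2\varepsilon\qquad\text{for all $i$ and all }T\ge T_\varepsilon .
\]
\end{corollary}

\section{Conclusions}

Two quantities describe a conflict-free rule. Centrality in the dual cone gives its one-step descent guarantee, and depth in the primal cone gives its worst-case rate to a common minimizer. We determined exactly which pairs are attainable and gave one family of rules that attains them all. The Chebyshev center is optimal for two losses. For three losses, giving up $6\%$ of its radius takes it from no worst-case progress to the optimal constant.

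The lower bounds concern memoryless rules and use dimensions that grow with $T$. They do not say how often stalling occurs on benchmarks, and we report no experiments. The exact constant for a fixed collection of smooth losses remains open, as does the trade-off for rules that remember past gradients.

\appendix

\section{Proofs for Section~\ref{sec:method}}

We write $M(G,\xi)=\max_ig_i^\top\xi$. Symbols $e_x,e_y,e_0,e_1,\dots$ denote orthonormal vectors.

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\noindent\textbf{Step 1: Necessity.}
Let $\A$ be $\kappa$-central with depth at least $c$. If the $g_i$ are independent, the expansion $v=\A(G)=\sum_i\lambda_ig_i$ is unique, so every $\lambda_i\ge c$.

For $0<\rho<1$, put $u_j=\rho e_0+\sqrt{1-\rho^2}\,e_j$. On the independent configuration $(u_1,\dots,u_m)$ we get $1\ge e_0^\top v\ge mc\rho$. Letting $\rho\to1$ gives $mc\le1$.

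The second inequality in~\eqref{eq:region} is trivial for $m=2$. For $m\ge3$ and $0<\gamma<1$, consider the independent unit vectors
\begin{equation}\label{eq:pair}
g_{1,2}=\gamma e_y\pm\sqrt{1-\gamma^2}\,e_x,\qquad g_j=u_j\quad(3\le j\le m).
\end{equation}
The vector $e_y+(\gamma/\rho)e_0$ has inner product $\gamma$ with each of them. Hence $r^\star\ge\gamma/\sqrt{1+\gamma^2/\rho^2}$. Averaging the centrality inequalities for $g_1$ and $g_2$ gives
\begin{equation}\label{eq:forced}
e_y^\top v\ge\kappa/\sqrt{1+\gamma^2/\rho^2}.
\end{equation}
Also $e_0^\top v=\rho\sum_{j\ge3}\lambda_j\ge(m-2)c\rho$. Since $\|v\|=1$,
\[
\frac{\kappa^2}{1+\gamma^2/\rho^2}+(m-2)^2c^2\rho^2\le1.
\]
Let $\gamma\to0$ and $\rho\to1$.

\medskip
\noindent\textbf{Step 2: Reduction of sufficiency to a norm bound.}
Assume~\eqref{eq:region}. By~\eqref{eq:radius}, $\|\sum_i\lambda_i\hat g_i\|\ge r^\star\sum_i\lambda_i$ for $\lambda\ge0$. Thus~\eqref{eq:anchor} has a minimizer, and $w\ne0$. The optimality conditions are
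\begin{equation}\label{eq:kkt}
\hat g_i^\top w\ge\kappa r^\star\ \text{ for all }i,\qquad\text{with equality for }i\in S:=\{i:\lambda_i>c\}.
\end{equation}
These also identify $w$ with the projection described after~\eqref{eq:anchor}, so $w$ is unique.

It suffices to prove $\|w\|\le1$. Indeed, $v=w/\|w\|$ then satisfies $\hat g_i^\top v\ge\kappa r^\star$. Its coefficient on $g_i$ is $\lambda_i/(\|w\|\|g_i\|)\ge c$, so $v-cg_i\in\K$.

\medskip
\noindent\textbf{Step 3: The cases $S=\emptyset$ and $|S|\ge2$.}
If $S$ is empty, then $\|w\|\le mc\le1$.

If $|S|\ge2$, put $d=w-\kappa v^\star$. For $i\in S$, conditions~\eqref{eq:kkt} and $\hat g_i^\top v^\star\ge r^\star$ give $\hat g_i^\top d\le0$. The remaining weights equal $c$, so
\[
w^\top d=\sum_i\lambda_i\hat g_i^\top d\le(m-2)c\|d\|.
\]
Expanding $\kappa^2=\|w-d\|^2$ yields
\[
\|w\|^2=\kappa^2+2w^\top d-\|d\|^2\le\kappa^2+(m-2)^2c^2\le1.
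\]

\medskip
\noindent\textbf{Step 4: The case $|S|=1$.}
Say $S=\{1\}$. Put
\[
\Lambda=(m-1)c,\qquad\bar g=\frac1{m-1}\sum_{i\ge2}\hat g_i,\qquad a=\hat g_1^\top\bar g\in[-1,1].
\]
Then $w=\lambda_1\hat g_1+\Lambda\bar g$. Its component along $\hat g_1$ is $\kappa r^\star$ by~\eqref{eq:kkt}, and its orthogonal component is $\Lambda(\bar g-a\hat g_1)$. Since $\|\bar g\|\le1$, equation~\eqref{eq:radius} gives $(r^\star)^2\le\|(\hat g_1+\bar g)/2\|^2\le(1+a)/2$. Therefore
\[
\|w\|^2\le\kappa^2\,\frac{1+a}2+\Lambda^2(1-a^2).
\]
If $\Lambda\le1/2$, the right side is at most $(1+a)/2+(1-a^2)/4=1-(1-a)^2/4\le1$.

If $\Lambda>1/2$, then $mc\le1$ implies $0<2\Lambda-1\le(m-2)c$. Hence $\kappa^2\le1-(2\Lambda-1)^2=4\Lambda(1-\Lambda)$, and
\[
\|w\|^2\le2\Lambda(1-\Lambda)(1+a)+\Lambda^2(1-a^2)=1-(1-\Lambda-\Lambda a)^2\le1.
\]
This completes the proof.\qed

\subsection{An instance that repeats one configuration}

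The lower bounds rest on the following construction. It presents the rule with the same Gram matrix at every step, while rotating the selected direction into a new coordinate.

\begin{lemma}\label{lem:lift}
Let $\A$ be any rule, and let $G$ be a configuration with $v=\A(G)\in\K^*$. For every nonzero $\xi\in\K^*$,
\[
E_T(\A)\ge\frac{M(G,\xi)}{\sqrt{\|\xi\|^2+T(v^\top\xi)_+^2}}.
\]
\end{lemma}

\begin{proof}
By continuity, we may add a small positive multiple of $v^\star$ to $\xi$ and assume that $g_i^\top\xi>0$ for all $i$. If $v^\top\xi<0$, replace $\xi$ by $\xi-(v^\top\xi)v$. This decreases $\|\xi\|$ and leaves $(v^\top\xi)_+$ unchanged. Since $v\in\K^*$, it decreases no $g_i^\top\xi$. We may therefore assume $\sigma:=v^\top\xi\ge0$, and by scaling, $\|\xi\|^2+T\sigma^2=1$.

Write $g_i=b_i+a_iv$, where $b_i\perp v$ and $a_i\ge0$. On $v^\perp\times\R^{T+1}$, define
\begin{equation}\label{eq:lift}
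\Ls_i(x,y)=\Bigl(b_i^\top x+a_i\max_{0\le k\le T}y_k\Bigr)_+,\qquad\theta_0=(\xi-\sigma v,\ \sigma\mathbf 1).
\end{equation}
Because $a_i\ge0$, each $\Ls_i$ is a maximum of linear functions of norm at most one. So it is convex and $1$-Lipschitz. All the losses attain their minimum $0$ at $\theta^\star=0$, and $\|\theta_0\|^2=\|\xi\|^2+T\sigma^2=1$. Where $\Ls_i>0$, choose the subgradient $(b_i,a_ie_k)$, with $k$ the smallest index maximizing $y_k$.

Consider a point with $x=\xi-\sigma v$ and $\max_ky_k\ge\sigma$. There $\Ls_i\ge g_i^\top\xi>0$ for every $i$. The subgradients are the images of the $g_i$ under the isometry $x+av\mapsto(x,ae_k)$. They have the Gram matrix of $G$, so the rule returns the image of $v$, which is $(0,e_k)$.

By induction, for any method and any $t\le T$, the iterate $\theta_t$ has $x=\xi-\sigma v$ and differs from $\theta_0$ in at most $t$ coordinates of $y$. At least one coordinate of $y$ still equals $\sigma$. Hence $\gap(\theta_t)\ge M(G,\xi)$ for all $t\le T$.
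\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:price}}\label{app:rate}

Lemma~\ref{lem:lift} gives $E_T\ge\Phi_T$ for conflict-free rules.

For the upper bounds, put $\xi_t=\theta_t-\theta^\star$ and $M_t=M(G_t,\xi_t)$. Convexity gives $\xi_t\in\K^*$ and $\gap(\theta_t)\le M_t\le\|\xi_t\|$. We use the following consequence of expanding the square: for $h\ge0$,
\begin{equation}\label{eq:fejer}
v_t^\top\xi_t\ge h\quad\Longrightarrow\quad\|\xi_t-hv_t\|^2\le\|\xi_t\|^2-h^2.
\end{equation}

\medskip
\noindent\textbf{Step 1: The bound $\sqrt2\,\Phi_T$.}
Take $h=1/\sqrt T$, and suppose that $\gap(\theta_t)>\sqrt2\,\Phi_T$ for all $t\le T$. If $\|\xi_t\|\le1$, the definition of $\Phi_T$ gives
\[
T(v_t^\top\xi_t)_+^2\ge M_t^2/\Phi_T^2-\|\xi_t\|^2>1.
\]
So~\eqref{eq:fejer} applies inductively, and $\|\xi_T\|^2\le1-Th^2=0$. This contradicts $\gap(\theta_T)>0$.

\medskip
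\noindent\textbf{Step 2: The dual description of depth.}
The cone $\K$ is closed, so $\K^{**}=\K$. Hence, for $c>0$,
\begin{equation}\label{eq:depth}
c(\A)\ge c\quad\Longleftrightarrow\quad\A(G)^\top\xi\ge c\,M(G,\xi)\ \text{ for all $G$ and }\xi\in\K^*.
\end{equation}

\medskip
\noindent\textbf{Step 3: The bound $(1+c^2T)^{-1/2}$.}
The case $c=0$ is trivial. Otherwise, put $\varepsilon=(1+c^2T)^{-1/2}$ and $h=c\varepsilon$. If $M_t>\varepsilon$ for all $t<T$, then~\eqref{eq:depth} and~\eqref{eq:fejer} give
\[
M_T^2\le\|\xi_T\|^2\le1-Tc^2\varepsilon^2=\varepsilon^2.
\]
Thus, unless the run has stopped at a common minimizer, some $t\le T$ has $M_t\le\varepsilon$.

\medskip
\noindent\textbf{Step 4: The limit.}
As $T\to\infty$, the quantity $\sqrt T\,\Phi_T$ increases to the supremum of $M(G,\xi)/(\A(G)^\top\xi)_+$ over pairs with $\xi\in\K^*$ and $M(G,\xi)>0$. Pairs with $M(G,\xi)=0$ impose no condition in~\eqref{eq:depth}, because such a $\xi$ is orthogonal to every $g_i$ and hence to $\A(G)$. The supremum therefore equals $1/c(\A)$. This gives $\liminf\sqrt TE_T\ge1/c(\A)$, and Step 3 gives the matching upper limit.

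Finally, Corollary~\ref{cor:price} follows by maximizing $c$ subject to~\eqref{eq:region}.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Apply Step 3 of Appendix~\ref{app:rate} to the normalized gradients, with all lengths multiplied by $R$. It gives an iterate at which $\sigma_i:=\hat g_i^\top\xi_t\in[0,R/\sqrt{1+c^2T}]$ for every loss that is not already minimized. The point $\theta'=\theta^\star+\sigma_i\hat g_i$ satisfies $g_i^\top(\theta'-\theta_t)=0$. Convexity and then smoothness give
\[
\Ls_i(\theta_t)\le\Ls_i(\theta')\le\Ls_i(\theta^\star)+\beta_i\sigma_i^2/2,
\]
which is the claim.\qed

\subsection{Proof of Proposition~\ref{prop:informed}}

Put $b=\sqrt{1-\kappa^2}$.

\medskip
\noindent\textbf{Upper bound.}
We may assume $b>0$. Let $j$ index a largest gap, and let $w$ be the projection of $b\hat g_j$ onto $\{u:\hat g_i^\top u\ge\kappa r^\star\text{ for all }i\}$. Then $w=b\hat g_j+\sum_i\nu_i\hat g_i\ne0$, where $\nu_i\ge0$ and $\nu_i>0$ only for active constraints.

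As in Step 3 of Appendix~\ref{app:frontier}, the vector $d=w-\kappa v^\star$ satisfies $w^\top d\le b\|d\|$. Hence $\|w\|^2\le\kappa^2+b^2=1$. The direction $v_t=w/\|w\|$ is therefore $\kappa$-central and satisfies $v_t^\top\xi_t\ge b\gap(\theta_t)$. Step 3 of Appendix~\ref{app:rate}, with $b$ and $\gap(\theta_t)$ in place of $c$ and $M_t$, gives the bound.

\medskip
\noindent\textbf{Lower bound.}
Use~\eqref{eq:pair} with $\rho=1$. The derivation of~\eqref{eq:forced} did not use independence. So every $\kappa$-central unit direction satisfies
\[
|e_0^\top v|\le b':=\sqrt{1-\kappa^2/(1+\gamma^2)}.
\]
Let $\xi=\eta(e_0+\gamma e_y)$, where $\eta=(1+\gamma^2+T(b'+\gamma)^2)^{-1/2}$. Let $v$ be the output of the rule on this configuration with gaps $g_i^\top\xi>0$. Form the instance~\eqref{eq:lift} with $\sigma=v^\top\xi$, whatever its sign. Then $\|\theta_0\|^2=\|\xi\|^2+T\sigma^2\le1$.

With nonnegative steps, $\max_ky_k$ equals $\sigma$ for all $t\le T$. By induction, the rule sees the same Gram matrix and the same gaps at every step. The largest gap stays equal to $\eta$, which tends to $(1+b^2T)^{-1/2}$ as $\gamma\to0$.\qed

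\section{Proofs for Section~\ref{sec:compare}}

\subsection{Proof of Proposition~\ref{prop:positive}}

Suppose that $d-g_i\in\K$ for all $i$ and $\|d\|\le C$. Then $d\ne0$, because $d^\top v^\star>0$. Moreover, $d/\|d\|-g_i/C\in\K$. So a rule that normalizes such a vector has depth at least $1/C$.

Moreau's decomposition gives $\Pi(u)-u\in\K$ and $\|\Pi(u)\|\le\|u\|$ for every $u$. The observation therefore applies with $C=m$ to equal weights, DualProj and UPGrad. For Nash-MTL, the optimality condition is $mv=\sum_ig_i/(g_i^\top v)$ with $0<g_i^\top v\le1$. The observation then applies to $d=mv$.

The argument for $mc\le1$ in Appendix~\ref{app:frontier} did not use centrality. Hence all four depths equal $1/m$, and Theorem~\ref{thm:rate} gives the limit for the three conflict-free rules.

Equal weights are conflict-free on the configuration $(u_1,\dots,u_m)$ of Appendix~\ref{app:frontier}. Choose $\xi$ with $u_1^\top\xi=1$ and $u_j^\top\xi=0$ for $j>1$. Then $v^\top\xi=1/\|\sum_ju_j\|\le1/(m\rho)$. Lemma~\ref{lem:lift} gives $\liminf\sqrt TE_T\ge m\rho$ for every $\rho<1$, and Theorem~\ref{thm:rate} gives the matching upper bound.

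For HARMONIC, let $z_1,\dots,z_J$ be the unit vectors that it sums. They generate $\K\cap\K^*$, so $z_j^\top z_k\ge0$. Each extreme ray is determined by $m-1$ of the $2m$ constraints, so $J\le\binom{2m}{m-1}$. Since $\Pi(g_i)\in\K\cap\K^*$, we can write $\Pi(g_i)=\sum_j\nu_jz_j$ with $\nu_j\ge0$. Then $\nu_j\le z_j^\top\Pi(g_i)\le1$, and
\[
\sum_jz_j-g_i=\sum_j(1-\nu_j)z_j+\bigl(\Pi(g_i)-g_i\bigr)\in\K .
\]
The observation applies with $C=J$.\qed

\subsection{Proof of Proposition~\ref{prop:zero}}

For $0<\gamma<1$, take the independent unit vectors
\[
g_{1,2}=\gamma e_y\pm\sqrt{1-\gamma^2}\,e_x,\qquad g_j=\gamma e_y+\sqrt{1-\gamma^2}\,e_j\quad(3\le j\le m).
\]
Each has inner product $\gamma$ with $e_y$, and $(g_1+g_2)/2=\gamma e_y$. Thus $\gamma e_y$ is the minimum-norm point of their convex hull. The Chebyshev center, MGDA and GAPO all return $e_y$.

By independence, the only vectors in the span with equal inner products are the multiples of $e_y$. ConFIG takes a positive multiple. IMTL-G takes the multiple whose weights sum to one, which is $\gamma e_y$. So these rules also return $e_y$.

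Lemma~\ref{lem:lift} with $\xi=e_3$ gives $E_T\ge\sqrt{1-\gamma^2}$. Let $\gamma\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Put $N=T+1$ and $\gamma=1/(4N^2)$. For $y\in\R^N$, let
\[
\ell(y)=(y_1-1,\ y_2-y_1,\ \dots,\ y_N-y_{N-1})=By-e_1 .
\]
Here $\|B\|\le2$. Also $\|B^{-1}\|\le N$, because $B^{-1}$ is the lower triangular matrix of ones. For $\theta=(x,y,z)\in\R^N\times\R^N\times\R$, define
\[
\Ls_{1,2}=\tfrac12\|\gamma\ell(y)\pm x\|^2,\qquad\Ls_3=\tfrac12\|\ell(y)\|^2+\tfrac12z^2,\qquad\theta_0=(0,0,\sqrt N).
\]
The unique common zero is $\theta^\star=(0,\mathbf 1,0)$. We have $\|\theta_0-\theta^\star\|^2=2N$ and $N/2\le\Ls(\theta_0)\le(N+2)/2$. The sum $\Ls$ is $5$-smooth. The standard bound for gradient descent on a smooth convex function gives
\[
\Ls(\theta_T)\le\frac{5\|\theta_0-\theta^\star\|^2}{2T}\le\frac{10}T\,\Ls(\theta_0).
\]
When $x=0$, the gradients are
\[
g_{1,2}=(\pm\gamma\ell,\ \gamma^2d,\ 0),\qquad g_3=(0,\ d,\ z),\qquad\text{where }d=B^\top\ell.
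\]

\medskip
\noindent\textbf{Case (i).}
Put $\tilde g_i=g_i/\|g_i\|_p^\rho$. Each rule in question finds the point $w$ of least $\ell_p$ norm in the convex hull of the $\tilde g_i$, and returns a positive multiple of $\operatorname{sgn}(w)\odot|w|^{p-1}$. For the Chebyshev direction, $\rho=1$ and this is~\cite[Propositions 3.2 and 3.3]{yoon}. For GAPO, $p=2$.

We show by induction that for $t\le T$, the iterate $\theta_t$ has $x=0$, $z=\sqrt N$, and $y$ supported on its first $t$ coordinates. At such a point $y_N=0$, so the entries of $\ell$ sum to $-1$. Hence $d\ne0$ and $\|\ell\|_p\ge1/N\ge\gamma z$. It follows that
\[
\|g_1\|_p=\|g_2\|_p\ge\gamma^2\|g_3\|_p .
\]
Let $w=(\tilde g_1+\tilde g_2)/2=\gamma^2\|g_1\|_p^{-\rho}(0,d,0)$. Let $v=\operatorname{sgn}(w)\odot|w|^{p-1}/\|w\|_p^{p-1}$, which has norm one in the dual norm. Then $\tilde g_1^\top v=\tilde g_2^\top v=\|w\|_p$, and
\[
\tilde g_3^\top v=\|d\|_p\|g_3\|_p^{-\rho}\ge\gamma^{2\rho}\|d\|_p\|g_1\|_p^{-\rho}\ge\|w\|_p .
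\]
By H\"older's inequality, every point of the convex hull has $\ell_p$ norm at least $\|w\|_p$. By strict convexity, $w$ is the unique minimizer.

The selected direction is therefore supported on the first $t+1$ coordinates of $y$, which completes the induction. We conclude that $\Ls(\theta_t)\ge z^2/2=N/2\ge(1-2/N)\Ls(\theta_0)$.

\medskip
\noindent\textbf{Case (ii).}
Suppose that $x=0$, and take $\|v_t\|=1$. The normalized gradients exist by hypothesis, so $\ell\ne0$. The $x$-component of $v_t$ is a multiple of $\ell$. It must vanish, because $v_t$ is orthogonal to $g_1-g_2=(2\gamma\ell,0,0)$. Thus $x$ remains zero, and
\[
|\hat g_3^\top v_t|=|\hat g_1^\top v_t|\le\frac{\gamma^2\|d\|}{\gamma\|\ell\|}\le2\gamma .
\]
The Hessian of $\Ls_3$ in $(y,z)$ has spectrum in $[N^{-2},4]$, and $\|g_3\|^2\le8\Ls_3$. Even an exact line search therefore decreases $\Ls_3$ by at most
\[
\tfrac12N^2(g_3^\top v_t)^2\le16\gamma^2N^2\Ls_3=\Ls_3/N^2 .
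\]
Consequently, $\Ls(\theta_t)\ge(1-1/N)(N+1)/2\ge(1-2/N)\Ls(\theta_0)$ for $t\le T$.\qed

\section{Proofs for Section~\ref{sec:pinn}}

\subsection{Proof of Theorem~\ref{thm:pinn}}

Suppose that $\theta_t$ is in the ball, and put $\xi_t=\theta_t-\theta^\star$. Write $\langle\cdot\rangle$ for the batch average. For $i\in I_t$ we have $g_i=\langle F_i\nabla F_i\rangle/f_{i,t}$ and $\langle|F_i|\rangle\le f_{i,t}$. Thus~\eqref{eq:near} gives
\[
\|g_i\|\le B_i,\qquad g_i^\top\xi_t\ge\frac{\langle F_i^2\rangle-\delta_i\langle|F_i|\rangle}{f_{i,t}}\ge f_{i,t}-\delta_i>0.
\]
The normalized gradients therefore form a configuration whose dual cone contains $\xi_t$. By~\eqref{eq:depth}, $v_t^\top\xi_t\ge h_t$. By~\eqref{eq:fejer}, $\|\xi_{t+1}\|^2\le\|\xi_t\|^2-h_t^2$, so the next iterate is also in the ball. Set $h_t=0$ when $I_t$ is empty. Summing over $t$ and using $h_t\ge c\max_i(f_{i,t}-\delta_i)_+/B_i$ proves~\eqref{eq:path}.

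For fresh samples, $\mathbb E f_{i,t}^2=\mathbb E\,\Ls_i(\theta_t)$. Apply Minkowski's inequality to $f_{i,\tau}\le\delta_i+(f_{i,\tau}-\delta_i)_+$ and use~\eqref{eq:path}. This gives the second claim.

For optimality, take $G$, $\xi$, $a_i$, $b_i$ and $\theta_0$ as in the proof of Lemma~\ref{lem:lift}. Use the linear residuals $F_i((x,y);k)=b_i^\top x+a_iy_k$. They satisfy~\eqref{eq:near} with $\theta^\star=0$, $R=B_i=1$ and $\delta_i=0$. At step $t$, present the single sample $k=t$ to every loss.

By induction, $x$ and $y_t$ still have their initial values at that step. So $f_{i,t}=g_i^\top\xi$, and the direction is $(0,e_t)$. For any step lengths, the left side of~\eqref{eq:path} is at least $T\,M(G,\xi)^2$. The supremum of this quantity over $G$ and $\xi$ is $T\Phi_T^2$, which tends to $1/c(\A)^2$.\qed

\subsection{Proof of Corollary~\ref{cor:net}}

Put $\phi_i(w;s)=\mathcal D_i\tanh(w^\top(s,1))$. On $D$, this function and its first two derivatives in $w$ are bounded by $C(1+\|w\|^2)$. Each probabilistic statement below holds with probability tending to one as $W\to\infty$.

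\medskip
\noindent\textbf{Step 1: A reference point.}
By~\cite[Theorem 3]{hornik}, two-layer networks with a bounded nonconstant $C^2$ activation approximate every $C^2$ function on compact sets, uniformly together with all derivatives up to order two. Hence there are finitely many distinct vectors $\omega_j$ and scalars $\eta_j$ such that
\[
\Bigl|\sum_j\eta_j\phi_i(\omega_j;s)-\mathcal D_iu^\star(s)\Bigr|\le\varepsilon/4\qquad\text{for all $i$ and }s\in D.
\]
Choose disjoint balls $U_j$ around the $\omega_j$, so small that moving each $\omega_j$ within $U_j$ changes these sums by at most $\varepsilon/4$. Let $p_j>0$ be the Gaussian measure of $U_j$. By the law of large numbers, the number $n_j$ of initial weights $w_k^0$ in $U_j$ is at least $p_jW/2$.

Define $\theta^\star$ by keeping all the $w_k^0$, setting $a_k=\sqrt W\eta_j/n_j$ when $w_k^0\in U_j$, and setting $a_k=0$ otherwise. Then
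\[
|F_i(\theta^\star;s)|\le\varepsilon/2,\qquad\|\theta^\star-\theta_0\|^2\le R^2:=2\sum_j\eta_j^2/p_j,
\]
and $R$ does not depend on $W$.

\medskip
\noindent\textbf{Step 2: Verification of~\eqref{eq:near}.}
On the ball of radius $R$ about $\theta^\star$, we have $|a_k|\le2R$ and $\|w_k\|\le\|w_k^0\|+R$. By the law of large numbers,
\[
\|\nabla F_i\|^2\le\frac{C_R}W\sum_k(1+\|w_k^0\|^4)\le B^2
\]
for a constant $B$ independent of $W$. The Hessian of $F_i$ is block diagonal over the neurons. Its norm is therefore at most
\[
C_RW^{-1/2}\bigl(1+\max_k\|w_k^0\|^2\bigr)=O(W^{-1/2}\log W).
\]
Taylor expansion of $F_i(\theta^\star;s)$ about $\theta$ now gives
\[
\bigl|F_i(\theta;s)-\nabla F_i(\theta;s)^\top(\theta-\theta^\star)\bigr|\le\varepsilon/2+O(R^2W^{-1/2}\log W)\le\varepsilon
\]
for large $W$.

The rule has depth at least $1/m$ by Theorem~\ref{thm:frontier}. Theorem~\ref{thm:pinn} then gives the claim with $T_\varepsilon=\max\{1,(mBR/\varepsilon)^2\}$.\qed

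\end{document}
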